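\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[T1]{fontenc}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tC}{\tilde{C}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\LARGE \bf
How Many States Does a Near-Minimal Feedback Attack Need?\\
Worst-Case Orders for Two Classes of Dissipative Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A stable linear time-invariant attack whose $H_\infty$ norm exceeds the small gain threshold by a factor $1+\eps$ can make the equilibrium of a nonlinear system unstable, as Glenn and Reid showed. Instability alone does not say how far the state moves. We study the number $N$ of states that such an attack needs in order to carry the system a fixed small distance from arbitrarily small closed-loop initial conditions. If the system satisfies a local dissipation inequality with a quartic margin at the threshold gain, we prove that $N=\Omega(\log\log(1/\eps))$. If its nonlinearity is a cubic damping term, as in the example of Glenn and Reid, then locally the distance is at most $K^{N+1}\sqrt\eps$, so that $N=\Omega(\log(1/\eps))$. The constants depend only on the attacked system, and the poles of the attack are unrestricted. Both orders are optimal for their classes: scaled minimal attacks attain them on explicit planar polynomial systems with two inputs and two outputs.
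\end{abstract}

\section{INTRODUCTION}

The small gain theorem identifies the least feedback gain that can destabilize a linear system \cite{ZDG}, and this number has become a measure of vulnerability to attack \cite{Rai}. Glenn and Reid \cite{GR} examined its meaning for nonlinear systems. They exhibited an oscillator with cubic damping that withstands a minimal attack $\Delta_0$, and they showed that $(1+\eps)\Delta_0$ makes the equilibrium unstable for all small $\eps>0$. Their attacks are simple, with at most one state per input and output channel. One would like to strengthen their conclusion from instability to a displacement that does not vanish with $\eps$. We show that attacks of bounded order cannot achieve this, even on their example.

The standard tools do not settle the question. At a supercritical Hopf bifurcation the amplitude is of order $\sqrt\eps$ \cite{Kuz}, but this describes a fixed $\Delta_0$, and an adversary may redesign $\Delta_0$ for every $\eps$. Dissipation inequalities \cite{Wil} bound long-run averages, but an attack can store energy slowly and release it quickly. Boyd and Doyle \cite{BD} bounded the peak gain of a stable linear system of order $N$ by $2N+1$ times its $H_\infty$ norm. This is the closest antecedent of our estimates, but it cannot be closed around a loop of gain above one. Recent work on attack impact treats transient growth in stable linear loops \cite{EY} and worst-case integral costs \cite{AT}. We know of no earlier published lower bound on the order of the attack that grows as $\eps\to0$.

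Let $N(\eps,R)$ be the least number of states with which a stable linear time-invariant (LTI) attack, of gain at most $1+\eps$ times the threshold, can produce a displacement $R$ from arbitrarily small closed-loop initial states. For fixed small $R$ we prove the following.
\begin{itemize}
\item Every system that is dissipative at the threshold gain with a quartic margin has $N(\eps,R)=\Omega(\log\log(1/\eps))$.
\item Every system whose nonlinearity is a cubic damping term has $N(\eps,R)=\Omega(\log(1/\eps))$. This includes the example of \cite{GR}. The proof rests on a count of modes that remains monotone when the damping varies with the time scale.
\item Neither order can be improved within its class. The first is attained by a planar system with an energy-preserving quadratic term. The second is attained by $\dot x=-x-\phi(x)+w$, with full state output, for every homogeneous cubic damping $\phi$ that is not monotone.
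\end{itemize}

\section{PROBLEM FORMULATION}

We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|$ for the operator norm. Consider the $C^1$ system
\begin{equation}\label{plant}
\dot x=f(x,w),\qquad r=g(x),\qquad x\in\mathbb R^n,
\end{equation}
with $f(0,0)=0$ and $g(0)=0$. The adversary reads $r$ and injects $w$. As in \cite{GR}, the linearization $(A,B,C)$ has $A$ Hurwitz and a nonzero transfer function $G$. We scale $w$ so that $\|G\|_{H_\infty}=1$. An \emph{attack} with $N$ states is a real system
\begin{equation}\label{attack}
\Delta:\quad \dot{\tx}=\tA\tx+\tB r,\qquad w=\tC\tx+\tD r,
\end{equation}
with $\tx\in\mathbb R^N$ and $\tA$ Hurwitz. Its \emph{gain} is $\|\Delta\|_{H_\infty}$. It is \emph{minimal}, in the sense of \cite{GR}, if its gain is one and $I-\Delta G$ is singular somewhere on the imaginary axis.

\begin{defn}
The \emph{excursion} of an attack is
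$$\rho(\Delta)=\inf_{\delta>0}\ \sup\big\{|x(t)| : t\ge0,\ |x(0)|+|\tx(0)|\le\delta\big\},$$
where the supremum runs over closed-loop solutions. We let $N(\eps,R)$ be the least number of states of an attack with gain at most $1+\eps$ and $\rho(\Delta)\ge R$, or $\infty$ if there is none.
\end{defn}

The excursion does not depend on the coordinates used for $\tx$. Since $\tA$ is Hurwitz, the origin is unstable exactly when $\rho(\Delta)>0$. The guarantee of \cite{GR} is thus that $\rho((1+\eps)\Delta_0)>0$ for minimal $\Delta_0$ and small $\eps>0$.

We consider two classes of systems. In both, $a,b>0$ and $0<R_0\le1$ are constants.

\begin{defn}\label{def:margin}
The system \eqref{plant} has a \emph{quartic margin} if there is a $C^1$ function $V$ such that, for $|x|\le R_0$ and all $w$,
\begin{equation}\label{margin}
\begin{gathered}
a|x|^2\le V(x)\le b|x|^2,\\
\nabla V(x)^Tf(x,w)\le|w|^2-|g(x)|^2-a|x|^4 .
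\end{gathered}
\end{equation}
\end{defn}

\begin{defn}\label{def:cubic}
The system \eqref{plant} has \emph{cubic damping} if it has the form
$$\dot x=Ax+Bw-E^T\phi(x),\qquad r=Cx,$$
where, for all $x$ and $w$,
\begin{equation}\label{linpart}
2x^T(Ax+Bw)\le|w|^2-|Cx|^2,\quad |Cx|\le b|Ex|,
\end{equation}
and, for $|x|\le R_0$,
$$(Ex)^T\phi(x)\ge a|Ex|^4,\qquad|\phi(x)|\le b|Ex|^3 .$$
\end{defn}

\begin{rmk}
By the bounded real lemma \cite{ZDG}, every stable, strictly proper rational $G$ of norm one has a realization satisfying \eqref{linpart} with $E=I$. Neither class therefore restricts the transfer function, and $\phi$ need not be monotone.
\end{rmk}

\section{EXCURSION ANALYSIS}

Throughout this section $0<\eps\le1$, and $\Delta$ is an attack with $N$ states and gain at most $1+\eps$. We write $\lesssim$ for an inequality up to a constant that depends only on \eqref{plant} and the data in Definition \ref{def:margin} or \ref{def:cubic}.

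To bound $\min\{\rho(\Delta),R_0\}$, it suffices to bound $|x|$ on an arbitrary interval $[0,t_*]$ on which $|x|\le R_0$, for sufficiently small initial states. In particular, we may assume
\begin{equation}\label{small}
|x(0)|^2\le\eps,\qquad \sup_{t\ge0}|\tC e^{t\tA}\tx(0)|\le\eps .
\end{equation}
All signals are set to zero outside $[0,t_*]$.

\subsection{Averages and Time Scales}

We use the classical device of exponential weighting \cite{DV}, at all time scales $T>0$ simultaneously. For $p\ge1$, put
\begin{gather*}
\av{y}_{t,T}=\frac1T\int_{-\infty}^te^{(s-t)/T}y(s)\,ds,\\
\|y\|_{p,T}=\sup_t\,\av{|y|^p}_{t,T}^{1/p}.
\end{gather*}
This norm is nondecreasing in $p$. It is translation invariant, so $\|k*y\|_{p,T}\le\|k\|_{L^1}\|y\|_{p,T}$. We also have
\begin{gather}
\frac1S\int_{t-S}^t|y|\,ds\le e\,\|y\|_{p,S},\label{window}\\
(S/T)^{1/p}\|y\|_{p,S}\le\|y\|_{p,T}\le\|y\|_{p,S}\quad(S\le T).\label{scales}
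\end{gather}
The first two inequalities follow by comparing weights. The last holds because the average at scale $T$ is a mixture of delayed averages at scale $S$:
$$\frac1{1+Ts}=\frac1{1+Ss}\Big(\frac ST+\frac{1-S/T}{1+Ts}\Big).$$

The next lemma bounds an impulse response by the rate at which modes die out.

\begin{lemma}\label{lem:count}
Suppose that $F+F^T\preceq-C_0^TC_0$ and $F+F^T\preceq-B_0B_0^T$, and let $\chi(t)=|e^{tF}|^2$. Then
$$\|C_0e^{tF}B_0\|\le-\chi'(s)\qquad\text{for }0\le s\le t/2 .$$
\end{lemma}
\begin{proof}
Differentiating $\chi(s)=\tr(e^{sF^T}e^{sF})=\tr(e^{sF}e^{sF^T})$ in both forms gives $-\chi'(s)\ge|C_0e^{sF}|^2$ and $-\chi'(s)\ge|e^{sF}B_0|^2$. Now factor $e^{tF}=e^{sF}e^{(t-2s)F}e^{sF}$. The middle factor is a contraction.
\end{proof}

Let $\kappa=1+2\eps\le3$. Since $\|\Delta\|_{H_\infty}<\kappa$, the strict bounded real lemma gives coordinates for $\tx$ in which
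\begin{equation}\label{brl}
2\tx^T(\tA\tx+\tB r)\le\kappa^2|r|^2-|\tC\tx+\tD r|^2
\end{equation}
for all $\tx$ and $r$. We use these coordinates, and write $h(t)=\tC e^{t\tA}\tB$.

\begin{lemma}\label{lem:kernel}
There are $t_1,\dots,t_N>0$ such that
$$\|h(t)\|\le48N\sum_{j=1}^Nk_j(t),\quad k_j(t)=\min\Big\{\frac1{t_j},\frac{t_j}{t^2}\Big\}.$$
\end{lemma}
\begin{proof}
Setting $r=0$ and then $r=\tB^T\tx/\kappa^2$ in \eqref{brl} shows that Lemma \ref{lem:count} applies with $F=\tA$, $C_0=\tC$ and $B_0=\tB/\kappa$. Let $\sigma_1(t)\ge\dots\ge\sigma_N(t)$ be the singular values of $e^{t\tA}$. Each is continuous and nonincreasing, starts at $1$, and tends to $0$. Integrating Lemma \ref{lem:count} over $s\in[t/4,t/2]$ gives
\begin{equation}\label{hbound}
t\|h(t)\|\le12\sum_j\big(\sigma_j(t/4)^2-\sigma_j(t/2)^2\big).
\end{equation}
The product of the $j$ largest singular values is submultiplicative \cite[Thm.~3.3.4]{HJ}. Hence, for integers $k\ge1$,
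$$\sigma_j(kt)^j\le\prod_{i\le j}\sigma_i(kt)\le\prod_{i\le j}\sigma_i(t)^k\le\sigma_j(t)^k .$$
Put $\ell_j=-\log\sigma_j$. Taking $k=\lfloor t'/t\rfloor$, we obtain $\ell_j(t')\ge t'\ell_j(t)/(2Nt)$ for $t'\ge t$. Choose $t_j$ with $\ell_j(t_j)=1$. Then
$$1-\sigma_j(t)^2\le4Nt/t_j,\qquad\sigma_j(t)^2\le Nt_j/t$$
for $t\le t_j$ and $t\ge t_j$ respectively, and each bound is trivial on the other range. Insert these in \eqref{hbound}.
\end{proof}

Since $\int k_j=2$ and $\|\tD\|\le2$, Lemma \ref{lem:kernel} and \eqref{small} give a crude form of the Boyd--Doyle bound, which will be enough:
\begin{equation}\label{peak}
\sup|w|\lesssim\eps+(N+1)^2\sup|r| .
\end{equation}

\subsection{Systems With a Quartic Margin}

We show that passing one of the time scales $t_j$ can, at worst, replace the amplitude by its twelfth root.

\begin{thm}\label{thm:margin}
Suppose that \eqref{plant} has a quartic margin. There is a constant $K$ such that, for $0<\eps\le1$, every attack with $N$ states and gain at most $1+\eps$ satisfies
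$$\min\{\rho(\Delta),R_0\}\le K(N+1)^3\,\eps^{\,12^{-(N+1)}} .$$
\end{thm}
\begin{proof}
Assume $x\not\equiv0$, and let $M(T)=\|x\|_{4,T}\in(0,1]$. Note that $|r|\lesssim|x|$.

\emph{Step 1: energy balance at scale $T\ge1$.} Write $w=w_0+y$, where
\begin{align*}
w_0&=\tD r+(e^{-t/(2T)}h)*r,\\
y&=\tC e^{t\tA}\tx(0)+\big((1-e^{-t/(2T)})h\big)*r .
\end{align*}
The signal $e^{t/(2T)}w_0$ is the response of $\Delta$, from rest, to $e^{t/(2T)}r$. By causality, $\av{|w_0|^2}_{t,T}\le\kappa^2\av{|r|^2}_{t,T}$ for $t\le t_*$. Integration by parts gives $-\av{\dot V}_{t,T}\le(V(x(0))+\av{V}_{t,T})/T$. Averaging \eqref{margin} and taking the supremum over $t$, we find
\begin{equation}\label{bal1}
M(T)^4\lesssim\eps+\frac{M(T)^2}{T}+M(T)\|y\|_{2,T}+\|y\|_{2,T}^2 .
\end{equation}

\emph{Step 2: passing one time scale.} Let $T_0=1$, and let $T_1<\dots<T_L$ be the distinct $t_j$ exceeding $1$, so that $L\le N$. Put $\mu_l=M(T_l)$ and $\mu_{L+1}=0$. Fix $l\le L$ and $T\ge T_l$. If $t_j\le T_l$, then
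$$\int(1-e^{-t/(2T)})k_j\,dt\le\int\Big(\frac tT\Big)^{3/4}k_j\,dt\lesssim\Big(\frac{T_l}T\Big)^{3/4}.$$
If $t_j>T_l$, we split the convolution into intervals of length $t_j$ and use \eqref{window} to get $k_j*|r|\lesssim M(t_j)\le\mu_{l+1}$ pointwise. Thus
$$\|y\|_{2,T}\lesssim\eps+N^2\big((T_l/T)^{3/4}M(T)+\mu_{l+1}\big).$$
Substituting in \eqref{bal1} gives
\begin{equation}\label{bal2}
M(T)^4\le\Lambda\big((T_l/T)^{3/4}M(T)^2+\mu_{l+1}+\eps\big),
\end{equation}
where $1\le\Lambda\lesssim(N+1)^4$ is independent of $l$ and $T$.

Choose $T=T_l(2\Lambda/\mu_l^2)^4$. By \eqref{scales}, $M(T)\ge\mu_l^3/(2\Lambda)$. Hence $\Lambda(T_l/T)^{3/4}=\mu_l^6/(8\Lambda^2)\le M(T)^2/2$, and the first term on the right of \eqref{bal2} can be absorbed. This leaves
$$\mu_l^{12}\le16\Lambda^4M(T)^4\le64\Lambda^5\max\{\mu_{l+1},\eps\}.$$
Downward induction from $l=L$ yields
$$\mu_l\le(64\Lambda^5)^{1/11}\,\eps^{\,12^{-(L+1-l)}},$$
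and so $\mu_0\lesssim(N+1)^2\eps^{\,12^{-(N+1)}}$.

\emph{Step 3: from averages to the peak.} Let $R=\max|x|$. If $R^2\le2b\eps/a$, we are done. Otherwise $V$ rises from below $aR^2/2$ to at least $aR^2$. By \eqref{margin} and \eqref{peak}, $\dot V\le|w|^2\lesssim(N+1)^4R^2$. So $|x|^2\ge aR^2/(2b)$ on an interval of length $\gtrsim(N+1)^{-4}$. Therefore $R\lesssim(N+1)\mu_0$, which finishes the proof.
\end{proof}

\subsection{Systems With Cubic Damping}

At amplitude $\mu$, cubic damping is comparable to linear damping of strength $\lambda=\mu^2$. We therefore count the modes of the linear loop with this damping added. The difficulty is that their time scales move as the amplitude grows, so one mode might be used many times. The next lemma rules this out.

Let $F$ be $d\times d$ with $F+F^T\preceq0$, and let $H$ be any matrix with $d$ columns. For $\lambda,T>0$ put $F_\lambda=F-\lambda H^TH$, $\chi_\lambda(t)=|e^{tF_\lambda}|^2$, and
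\begin{align}
\Phi(T,\lambda)&=\frac1T\int_0^\infty e^{-t/T}\chi_\lambda(t)\,dt\ \in[0,d],\notag\\
\Psi(T,\lambda)&=-T\partial_T\Phi=-\int_0^\infty\frac tTe^{-t/T}\chi_\lambda'(t)\,dt\ge0.\label{Psi}
\end{align}
One may think of $\Phi$ as the number of modes that survive for a time $T$. The resolvent computation below is in the spirit of those used for enhanced diffusion \cite{FP}.

\begin{lemma}\label{lem:monotone}
We have $|\lambda\partial_\lambda\Phi|\le\Psi$. Consequently, if $\log\lambda(S)$ is a $\frac12$-Lipschitz function of $\log S$, then
$$\int_0^\infty\Psi(S,\lambda(S))\,\frac{dS}S\le2d .$$
\end{lemma}
\begin{proof}
Let $\sigma=1/T$, and define the invertible map $\mathcal LZ=\sigma Z-F_\lambda Z-ZF_\lambda^T$. Let $\mathcal L^*$ be its adjoint for the trace inner product. The matrices
$$X=\mathcal L^{-1}I=\int_0^\infty e^{-\sigma t}e^{tF_\lambda}e^{tF_\lambda^T}dt,\quad Y=(\mathcal L^*)^{-1}I$$
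are symmetric, and $\Phi=\sigma\tr X=\sigma\tr Y$. Differentiating $\mathcal L^{-1}$ gives
\begin{align*}
\Psi=\sigma\partial_\sigma\Phi&=\sigma\big(\tr X-\sigma\tr(XY)\big),\\
\lambda\partial_\lambda\Phi&=-2\sigma\lambda\tr(YH^THX).
\end{align*}
Since $F_\lambda+F_\lambda^T\preceq-2\lambda H^TH$, we have
$$\tr X=\tr(X\,\mathcal LX)\ge\sigma|X|^2+2\lambda|HX|^2,$$
and likewise for $Y$. Averaging these two inequalities,
\begin{align*}
\Psi&\ge\tfrac12\sigma^2|X-Y|^2+\sigma\lambda\big(|HX|^2+|HY|^2\big)\\
&\ge|\lambda\partial_\lambda\Phi| .
\end{align*}
Along the given path, $\Phi$ is locally Lipschitz, and $-S\frac{d}{dS}\Phi(S,\lambda(S))\ge\Psi/2$ almost everywhere. Integrate and use $0\le\Phi\le d$.
\end{proof}

\begin{lemma}\label{lem:network}
With $F$ and $H$ as above, let $\dot\xi=F\xi+H^Tu$ and $v=H\xi$ on $[0,t_*]$, where $u$ is continuous. Suppose that, for some $\nu>0$, we have $\|H\|\,|\xi(0)|\le\nu$ and
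$$v^Tu\le\nu^2|v|^2-a|v|^4,\qquad|u|\le\nu^2|v|+b|v|^3 .$$
Then $\max|v|\le K_0^d\,\nu$, where $K_0\ge1$ depends only on $a$ and $b$.
\end{lemma}
\begin{proof}
Replacing $(\xi,H,v,u)$ by $(\xi/\nu^2,\nu H,v/\nu,u/\nu^3)$, we may take $\nu=1$. All constants in this proof depend only on $a$ and $b$.

Assume $v\not\equiv0$, and let $M(T)=\|v\|_{4,T}>0$. By \eqref{scales}, $\log M$ is a nonincreasing $\frac14$-Lipschitz function of $\log T$. Also $M\to\max|v|$ as $T\to0$, and $M\to0$ as $T\to\infty$. Given $\mu$ with $1\le\mu<\max|v|$, we can therefore choose $T$ with $M(T)=\mu$. Put $\lambda=\mu^2$ and $U=|u|+\lambda|v|$. Then $U\le2\mu^2|v|+b|v|^3$, so
\begin{equation}\label{U}
\|U\|_{4/3,S}\le(2+b)\mu^2M(S)\qquad(S\ge T).
\end{equation}

\emph{Step 1: energy balance.} We have $\dot\xi=F_\lambda\xi+H^T(u+\lambda v)$. Let $\zeta$ solve
$$\dot\zeta=\Big(F_\lambda-\frac1{2T}I\Big)\zeta+H^T(u+\lambda v),\qquad\zeta(0)=0 .$$
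With $h_\lambda(t)=He^{tF_\lambda}H^T$, the difference $y=v-H\zeta$ is
\begin{equation}\label{ydef}
y=He^{tF_\lambda}\xi(0)+\big((1-e^{-t/(2T)})h_\lambda\big)*(u+\lambda v).
\end{equation}
Since $F+F^T\preceq0$,
$$\frac d{dt}\big(e^{t/T}|\zeta|^2\big)\le2e^{t/T}(v-y)^T(u+\lambda y).$$
Integrating gives $\av{(v-y)^T(u+\lambda y)}_{t,T}\ge0$, and hence $a\av{|v|^4}_{t,T}\le\av{|v|^2+U|y|}_{t,T}$. By H\"older's inequality and \eqref{U},
\begin{equation}\label{bal3}
a\mu^4\le\mu^2+(2+b)\mu^3\|y\|_{4,T}.
\end{equation}

\emph{Step 2: splitting $y$ by time scale.} Lemma \ref{lem:count} gives $2\lambda\|h_\lambda(t)\|\le-\chi_\lambda'(s)$ for $s\le t/2$. Since $\int_0^{1/2}se^{-s}ds>1/12$, formula \eqref{Psi} shows that $\lambda\|h_\lambda(t)\|\le6\Psi(S,\lambda)/S$ whenever $S\le t$. Averaging over $S\in[t/2,t]$ with respect to $dS/S$ yields
$$\lambda\|h_\lambda(t)\|\le9\int_0^\infty\Psi(S,\lambda)\,\Pi_S(t)\,\frac{dS}S,$$
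where $\Pi_S=S^{-1}\mathbf 1_{[S,2S]}$. On the support of $\Pi_S$ we have $1-e^{-t/(2T)}\le\min\{1,S/T\}$. The first term of \eqref{ydef} is at most $1$ in norm. Thus
\begin{gather*}
\|y\|_{4,T}\le1+9\int_0^\infty\Psi(S,\mu^2)\,Q(S)\,\frac{dS}S,\\
Q(S)=\mu^{-2}\min\{1,S/T\}\,\|\Pi_S*U\|_{4,T}.
\end{gather*}

For $S\ge T$, \eqref{window} and \eqref{U} give $Q(S)\lesssim M(S)$. For $S\le T$, \eqref{window}, \eqref{scales} and \eqref{U} give
$$\sup\Pi_S*U\lesssim(T/S)^{3/4}\mu^3,\quad\|\Pi_S*U\|_{4/3,T}\lesssim\mu^3 .$$
Because $\|z\|_{4,T}\le(\sup|z|)^{2/3}\|z\|_{4/3,T}^{1/3}$, it follows that
$$Q(S)\lesssim\mu\,(S/T)^{1/2}\le\mu\cdot\mu/M(S),$$
where the last step uses \eqref{scales}. In both cases $Q(S)\lesssim\mu\,\omega(\mu/M(S))$, with $\omega(\theta)=\min\{\theta,1/\theta\}$. Inserting this in \eqref{bal3}, we obtain constants $\mu_*\ge1$ and $c>0$ such that
\begin{equation}\label{cost}
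\int_0^\infty\Psi(S,\mu^2)\,\omega\Big(\frac\mu{M(S)}\Big)\frac{dS}S\ge c
\end{equation}
whenever $\mu_*\le\mu<\max|v|$.

\emph{Step 3: summing over amplitudes.} Suppose $\max|v|>\mu_*$. Integrate \eqref{cost} with respect to $d\mu/\mu$, exchange the integrals, and substitute $\mu=\theta M(S)$:
$$c\log\frac{\max|v|}{\mu_*}\le\int_0^\infty\!\omega(\theta)\!\int_0^\infty\!\Psi\big(S,\theta^2M(S)^2\big)\frac{dS}S\frac{d\theta}\theta .$$
For each $\theta$, Lemma \ref{lem:monotone} bounds the inner integral by $2d$. Since $\int\omega\,d\theta/\theta=2$, we conclude that $\max|v|\le\mu_*e^{4d/c}$.
\end{proof}

\begin{thm}\label{thm:cubic}
Suppose that \eqref{plant} has cubic damping. There is a constant $K>1$ such that, for $0<\eps\le1$, every attack with $N$ states and gain at most $1+\eps$ satisfies
$$\min\{\rho(\Delta),R_0\}\le K^{N+1}\sqrt\eps .$$
\end{thm}
\begin{proof}
Put $\xi=(x,\tx)$, $H=[\,E\ \ 0\,]$ and $v=H\xi=Ex$. The closed loop is $\dot\xi=\mathcal A\xi-H^T\phi(x)$, where $\mathcal A$ is its linearization. Adding \eqref{linpart} and \eqref{brl} gives
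$$2\xi^T\mathcal A\xi\le(\kappa^2-1)|r|^2\le2\nu^2|v|^2,\qquad\nu=2b\sqrt\eps .$$
For small initial states, Lemma \ref{lem:network} therefore applies with $F=\mathcal A-\nu^2H^TH$ and $u=\nu^2v-\phi(x)$. It gives $\max|v|\le K_0^{n+N}\nu$. Both $|r|$ and $|\phi(x)|$ are $\lesssim|v|$ when $|x|\le R_0$. Since $A$ is Hurwitz, variation of constants, \eqref{small} and \eqref{peak} give $\max|x|\lesssim(N+1)^2K_0^{n+N}\sqrt\eps$.
\end{proof}

Letting $\eps\to0$ in either theorem shows that no attack of gain one destabilizes these systems. Solving for $N$ gives the lower bounds.

\begin{cor}\label{cor:lower}
Fix $0<R\le R_0$. If \eqref{plant} has a quartic margin, then $N(\eps,R)\ge(1-o(1))\log_{12}\log(1/\eps)$ as $\eps\to0$. If it has cubic damping, then $N(\eps,R)\ge\log_K(R/\sqrt\eps)-1$ for $0<\eps\le1$.
\end{cor}

\section{ATTACKS OF OPTIMAL ORDER}

We now construct attacks on systems of the form
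\begin{equation}\label{model}
\dot x=-x-\phi(x)+w,\qquad r=x,
\end{equation}
where $\phi$ is a polynomial map with no constant or linear terms. Here $G(s)=I/(s+1)$.

The attack is a chain of lossless resonators, each much faster than the one before. Each is excited by a negative incremental resistance, as in the classical oscillator circuits discussed in \cite{MFS}. The idea of climbing by nested oscillations is borrowed from staircase laminates \cite{Far}. Tao \cite{Tao} uses circuits with separated time scales to drive an energy cascade.

\subsection{Following a Polygonal Path}

By a \emph{sink} we mean an equilibrium with Hurwitz Jacobian. We need two standard facts about singular perturbations.

\begin{thm}\label{thm:sp}
{\rm\bf [Tikhonov, Fenichel]} Consider a smooth system
$$\dot z=\mathcal F(z,y),\qquad\tau\dot y=\mathcal H(z,y),$$
and a smooth $Y$ with $\mathcal H(z,Y(z))=0$. Call $\dot z=\mathcal F(z,Y(z))$ the reduced system.
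\begin{itemize}
\item[(i)] Suppose that $Y(0)=0$, that the origin is a sink of the reduced system attracting the solution $\bar z$, and that $\mathcal H_y(z,Y(z))$ is Hurwitz on the closure of the orbit of $\bar z$. Let $Y(\bar z(0))+\hat y$ solve $y'=\mathcal H(\bar z(0),y)$, with $\hat y\to0$. Then for small $\tau>0$ the origin is a sink of the full system and attracts the solution with the same initial values. As $\tau\to0$, uniformly in $t\ge0$,
$$z=\bar z+o(1),\qquad y=Y(\bar z)+\hat y(t/\tau)+o(1).$$
\item[(ii)] Suppose that $\mathcal H_y(z,Y(z))$ is Hurwitz on an open convex set. Over any compact subset, for small $\tau>0$, there is a locally invariant graph $y=Y_\tau(z)$, and $Y_\tau\to Y$ in $C^1$.
\end{itemize}
\end{thm}
For (i) see \cite{Hop} and \cite[Ch.~11]{Kh}. It combines Tikhonov's theorem on a finite interval with the usual composite Lyapunov function, which is valid on a neighborhood of the origin independent of $\tau$. For (ii) see \cite{Fen,Jones}.

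Choose $0<R_1\le1$ such that the Jacobian satisfies $\|\phi'(x)\|\le1$ for $|x|\le2R_1$. For $0<\eps\le1$ and $|v|<R_1$, the contraction principle shows that
\begin{equation}\label{static}
(2+\eps)x+\phi(x)=2(1+\eps)v
\end{equation}
has a unique solution $x=X(v)$ with $|x|\le2R_1$. It is smooth, and $\frac23|v|\le|X(v)|\le2|v|$. Put $\psi(v)=X(v)-v$. With $x=X(v)$ we have $2(1+\eps)\psi(v)=\eps x-\phi(x)$ and
$$\psi'(v)=\big(\eps I-\phi'(x)\big)\big((2+\eps)I+\phi'(x)\big)^{-1}.$$
If all terms of $\phi$ have degree at least $j+1$, it follows that
\begin{equation}\label{expand}
2\psi'(v)=\eps I-\phi'(v)+O(\eps^2+|v|^{2j}).
\end{equation}

\begin{lemma}\label{lem:path}
Let $0=P_0,P_1,\dots,P_L$ be the vertices of a polygonal path, with steps $e_k=P_k-P_{k-1}$. Suppose that the path lies in the open set
$$\mathcal O=\{v:\ |v|<R_1,\ \ e_k^T\psi'(v)e_k>0\text{ for all }k\}.$$
Then there is a minimal attack $\Delta_0$ on \eqref{model} with $2L-1$ states such that $\rho((1+\eps)\Delta_0)\ge|P_L|/2$.
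\end{lemma}
\begin{proof}
\emph{Step 1: the attack.} The states are $q_1,\dots,q_L$ and $p_2,\dots,p_L$, and we set $p_1\equiv0$. With $v=\sum_kq_ke_k$, let $\Delta_0$ have output $2v-r$ and dynamics
\begin{equation}\label{chain}
\begin{aligned}
\tau_k\dot q_k&=e_k^T(r-v)-p_k&&(k\ge1),\\
\tau_k\dot p_k&=\theta_kq_k&&(k\ge2).
\end{aligned}
\end{equation}
The positive parameters will be chosen so that the frequencies $\sqrt{\theta_k}/\tau_k$ are distinct. The function $W=2\sum_k\tau_kq_k^2+2\sum_{k\ge2}\tau_kp_k^2/\theta_k$ satisfies
$$\dot W=4v^T(r-v)=|r|^2-|2v-r|^2 .$$
If $r\equiv v\equiv0$, then $q_1$ is constant and the other $q_k$ are sinusoids of distinct frequencies, so the whole state vanishes. By LaSalle's principle $\Delta_0$ is stable, and the identity above shows that it is all-pass. The steady state for $r=e_1$ has $v=e_1$, so $\Delta_0(0)G(0)e_1=e_1$. Thus $\Delta_0$ is minimal.

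In closed loop with $(1+\eps)\Delta_0$, the system \eqref{model} becomes
\begin{equation}\label{fastx}
\dot x=-(2+\eps)x-\phi(x)+2(1+\eps)v .
\end{equation}
For frozen $v$ its equilibrium is $X(v)$, where $r-v=\psi(v)$.

\emph{Step 2: the chain in reverse time.} Let $\Sigma_k$ consist of the first $k$ stages of \eqref{chain}, with $v=\sum_{i\le k}q_ie_i$, with $r-v$ replaced by $\psi(v)$, and with time reversed. We choose the parameters inductively so that the origin is a sink of $\Sigma_k$ and attracts a solution with $v(0)=P_k$ and $v(t)\in\mathcal O$ for all $t\ge0$.

For $k=1$ take $\tau_1=1$. Then $\dot q_1=-e_1^T\psi(q_1e_1)$. The right side vanishes at $0$ and has negative derivative on $[0,1]$, so the solution from $q_1=1$ will do.

Suppose the claim holds for $k$, with $v=\bar v(t)$. Drop the index $k+1$ from the new stage, which reads
$$\tau\dot q=p-e^T\psi(v),\qquad\tau\dot p=-\theta q .$$
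Its quasi-steady state has $q=0$, so the reduced system is $\Sigma_k$. The fast Jacobian has trace $-e^T\psi'(v)e$ and determinant $\theta$, and so it is Hurwitz for $v\in\mathcal O$.

Put $\pi=p-e^T\psi(P_k)$ and $\gamma(q)=e^T(\psi(P_k+qe)-\psi(P_k))$. The boundary layer equation is
$$q'=\pi-\gamma(q),\qquad\pi'=-\theta q,$$
and we start it at $(q,\pi)=(1,0)$. Choose $\delta\in(0,1)$ and $\gamma_0>0$ such that $P_k+qe\in\mathcal O$ and $\gamma'(q)\ge\gamma_0$ for $q\in[-\delta,1+\delta]$. Fix $\theta<(\delta\gamma_0)^2$. On this interval, the function $q^2+\pi^2/\theta$ has derivative $-2q\gamma(q)\le0$.

As long as $q$ has stayed positive we have $\pi\le0$. Hence $q(s)\le\exp(-\gamma_0s)$ and $|\pi|\le\theta/\gamma_0$. If $q$ ever reaches zero, then $q^2+\pi^2/\theta\le\theta/\gamma_0^2<\delta^2$ from that time on. The layer solution $\hat q$ therefore stays in $(-\delta,1]$, and LaSalle's principle gives $(\hat q,\pi)\to0$.

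By Theorem \ref{thm:sp}(i), for small $\tau$ the origin is a sink of $\Sigma_{k+1}$. It attracts a solution with $v(0)=P_{k+1}$ and
$$v(t)=\bar v(t)+\hat q(t/\tau)\,e+o(1).$$
For $t\le\sqrt\tau$ we have $\bar v(t)=P_k+o(1)$, and for $t\ge\sqrt\tau$ we have $\hat q(t/\tau)=o(1)$. So $v(t)$ stays within $o(1)$ of a fixed compact subset of $\mathcal O$. We take $\tau$ small enough that $v(t)\in\mathcal O$ and that the new frequency exceeds the earlier ones. This completes the induction.

\emph{Step 3: restoring the system dynamics.} Replace every $\tau_k$ by $\tau_k/\eta$. In the time variable $\eta t$, equation \eqref{fastx} is the fast part of a singularly perturbed system with parameter $\eta$. Its Jacobian $-(2+\eps)I-\phi'(X(v))$ is Hurwitz on the convex set of attack states with $|v|<R_1$.

Apply Theorem \ref{thm:sp}(ii) over a compact neighborhood of the closure of the orbit from Step 2. On the invariant graph, the reversed vector field tends to that of $\Sigma_L$ in $C^1$. For small $\eta$ it thus has a sink near the origin that attracts the same initial point. The closed-loop equilibria do not depend on $\eta$. Near the origin they correspond to equilibria of $\Sigma_L$, among which the origin is isolated. Hence this sink is the origin itself.

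In forward time, we have found a closed-loop solution that tends to the origin as $t\to-\infty$ and has $x(0)=X(P_L)+o(1)$. Since $|X(P_L)|\ge\frac23|P_L|$, the lemma follows.
\end{proof}

\subsection{Cubic Damping}

A map $\phi$ is \emph{monotone} if $e^T\phi'(x)e\ge0$ for all $x$ and $e$. Any failure of monotonicity allows a path to zigzag outward along a cone.

\begin{thm}\label{thm:upcubic}
Let $\phi$ be a homogeneous cubic map that is not monotone and satisfies $x^T\phi(x)>0$ for $x\ne0$. Then \eqref{model} has cubic damping, and there are $c,\eps_0>0$ and $K_1>1$ with the following property. For all $0<\eps\le\eps_0$ and $N\ge3$, some minimal attack $\Delta_0$ with at most $N$ states satisfies
$$\rho((1+\eps)\Delta_0)\ge c\min\{1,\ K_1^N\sqrt\eps\}.$$
\end{thm}
\begin{proof}
Definition \ref{def:cubic} holds with $E=I$, by homogeneity. Choose a unit vector $x_*$ and a vector $e_0$ with $e_0^T\phi'(x_*)e_0<0$. For large $\alpha$, the vectors $e_\pm=x_*/2\pm\alpha e_0$ also satisfy $e_\pm^T\phi'(x_*)e_\pm<0$, and $e_++e_-=x_*$. All our steps will be multiples of $e_\pm$.

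By continuity and homogeneity, $-e_\pm^T\phi'(sy)e_\pm$ is at least a positive constant times $s^2$ for $y$ near $x_*$. So \eqref{expand}, with $j=2$, gives $c_1>0$ such that, for all small $\eps$, the set $\mathcal O$ contains both
$$\{|v|\le c_1\sqrt\eps\}\ \text{ and }\ \{sy:0\le s\le c_1,\ |y-x_*|\le c_1\}.$$

Let $\delta=c_1/(|e_+|+|e_-|)$ and $s_l=(1+\delta)^l\delta\sqrt\eps$. The path $0\to s_0e_+\to s_0x_*$ lies in the first set. As long as $s_l\le c_1$, the path
$$s_lx_*\ \to\ s_l(x_*+\delta e_+)\ \to\ s_{l+1}x_*$$
lies in the second. Reaching $s_lx_*$ takes $2l+2$ steps, and hence $4l+3$ states. We stop when $l=\lfloor(N-3)/4\rfloor$ or $s_l>c_1$, whichever comes first, and apply Lemma \ref{lem:path}.
\end{proof}

\subsection{An Energy-Preserving Quadratic Term}

Let $J(x_1,x_2)=(-x_2,x_1)$. The quadratic term below is invisible to the storage function, yet it lets each resonator take a square root of the amplitude.

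\begin{thm}\label{thm:upquad}
Let $n=2$ and $\phi(x)=(x_1-x_2)Jx+|x|^2x$. Then \eqref{model} has a quartic margin, and there are $c,\eps_0>0$ with the following property. For all $0<\eps\le\eps_0$ and $N\ge1$, some minimal attack $\Delta_0$ with at most $N$ states satisfies
$$\rho((1+\eps)\Delta_0)\ge c\,\eps^{\,2^{-N/2}} .$$
\end{thm}
\begin{proof}
Since $x^T\phi(x)=|x|^4$, the function $V=|x|^2$ satisfies \eqref{margin}. We use steps along the coordinate axes. By \eqref{expand} with $j=1$, the diagonal entries of $2\psi'(v)$ are $\eps+v_2$ and $\eps+v_1$, up to $O(\eps^2+|v|^2)$. So there is $c_1\in(0,1)$ such that, for all small $\eps<c_1$, the set $\mathcal O$ contains every $v\in[0,c_1]^2$ with
\begin{equation}\label{region}
\max\{v_1,v_2\}^2\le c_1\big(\eps+\min\{v_1,v_2\}\big).
\end{equation}
Let $s_0=\eps$ and $s_{k+1}=\sqrt{c_1s_k}$. Then $s_k=c_1(\eps/c_1)^{2^{-k}}$ increases to $c_1$. Follow the staircase
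$$0\to(s_1,0)\to(s_1,s_2)\to(s_3,s_2)\to\cdots .$$
The first step satisfies \eqref{region} because $s_1^2=c_1\eps$. On step $k\ge2$, one coordinate is $s_{k-1}$, and the other is some $y\le s_k$ with $\eps+y\ge s_{k-2}$. Thus $y^2\le c_1s_{k-1}$ and $s_{k-1}^2\le c_1(\eps+y)$, which gives \eqref{region}. Apply Lemma \ref{lem:path} with $L=\lfloor(N+1)/2\rfloor\ge N/2$, noting that $|P_L|\ge s_L\ge c_1\eps^{\,2^{-L}}$.
\end{proof}

Combining the last two theorems with Corollary \ref{cor:lower} determines the order of $N(\eps,R)$.

\begin{cor}\label{cor:sharp}
Fix a sufficiently small $R>0$, depending on the system, and let $\eps\to0$. The systems of Theorem \ref{thm:upcubic} have
$$N(\eps,R)=\Theta(\log(1/\eps)),$$
and the system of Theorem \ref{thm:upquad} has
$$N(\eps,R)=\Theta(\log\log(1/\eps)).$$
\end{cor}

\section{ILLUSTRATIVE EXAMPLES}

The example of Glenn and Reid \cite{GR} is
\begin{equation}\label{GRex}
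\dot x_1=x_2,\quad\dot x_2=-x_1-x_2-x_2^3+w,\quad r=x_2 .
\end{equation}
It has cubic damping, with $E=C=[\,0\ \ 1\,]$, $\phi(x)=x_2^3$ and $a=b=R_0=1$, because
$$2x^T(Ax+Bw)=2x_2w-2x_2^2\le w^2-r^2 .$$
They destabilize it with the static attack $w=(1+\eps)r$, for which $\frac d{dt}|x|^2=2x_2^2(\eps-x_2^2)$. By LaSalle's principle, no nonzero solution stays in a disk of radius less than $\sqrt\eps$. So this attack has $\rho\ge\sqrt\eps$. On the other hand, Theorem \ref{thm:cubic} gives
$$\min\{\rho(\Delta),1\}\le K^{N+1}\sqrt\eps$$
for every attack of the same gain with $N$ states, where $K$ is an absolute constant. As $\eps\to0$, the static attack is therefore optimal up to a constant factor among attacks of any bounded order. Even improving the exponent from $1/2$ to a fixed smaller value requires $\Omega(\log(1/\eps))$ states.

For a system where the logarithmic order is exact, take the Stuart--Landau equation
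$$\dot x=-x-|x|^2(I+\beta J)x+w,\qquad r=x\in\mathbb R^2 .$$
Here $x^T\phi(x)=|x|^4$. At $x_*=(1,0)$, the symmetric part of $\phi'$ is
$$\begin{bmatrix}3&\beta\\ \beta&1\end{bmatrix},$$
which is indefinite when $|\beta|>\sqrt3$. For such $\beta$, Corollary \ref{cor:sharp} shows that $\Theta(\log(1/\eps))$ states are necessary and sufficient to produce a fixed small displacement.

\section{CONCLUSION}

For the two classes studied here, the instability guaranteed in \cite{GR} cannot be upgraded to a displacement independent of $\eps$ unless the order of the attack grows. It must grow at least as $\log\log(1/\eps)$ under a quartic margin, and at least as $\log(1/\eps)$ under cubic damping. Each rate is attained within its class by attacks of the form $(1+\eps)\Delta_0$, where $\Delta_0$ is minimal and depends on $\eps$.

Some questions remain. Our matching examples have at least two attack channels. For the scalar monotone damping in \eqref{GRex} we have proved only the lower bound on $N(\eps,R)$, and its true order may be larger. The constructions also give a single excursion from suitable small closed-loop initial states. We do not estimate how long it takes, and we do not show that it recurs.

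\end{document}
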